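# EvenGuard: Provably Robust 3D Point Cloud Classification with Optimally Even Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

PointGuard certifies a point cloud classifier against modified, added and deleted points by voting over uniformly random subsamples. A uniform subsample is a poor summary of a shape. With $k$ points it misjudges the mass of a half-space by about $k^{-1/2}$, whereas the best $k$ points have error $O(k^{-2/3})$. We ask how evenly a subsample can be spread if it must keep PointGuard's certificate.

We show that it can be spread as evenly as if there were no attacker. Take any class of bounded test functions for which the best $k$-point subsamples have error $O(k^{-\beta})$, where $1/2\le\beta<1$. Our sampler has expected error $O(k^{-\beta})$, with no logarithmic loss. It also satisfies PointGuard's certificate for subsample size $(1+\varepsilon)k$. Both conditions $\varepsilon>0$ and $\beta<1$ are necessary. The result is information-theoretic, and we do not claim an efficient implementation.

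## 1. Introduction

A 3D point cloud classifier can be fooled by an attacker who modifies, adds or deletes a few points. Liu, Jia and Gong [1] proposed PointGuard to defend against these attacks and their combinations. It draws $k$ of the $n$ points uniformly at random, applies a base classifier, and returns the most likely label. The certified number of perturbed points is proportional to $n/k$. The defense is therefore only as good as the description of the shape that a small subsample gives.

Uniform subsamples have clumps and holes, and carefully chosen ones are much better. But a careful choice looks at the whole cloud, so an attacker may steer it. Farthest point sampling, for instance, always selects a distant outlier. This raises a question that we have not found in the literature: *how evenly can a subsample be spread if it must keep PointGuard's certificate?*

**This work:** We construct EvenGuard, which replaces the uniform sampler and keeps the vote. It draws a uniform pool of slightly more than $k$ points, estimates the whole cloud by a weighted version of the pool, and returns the $k$ pool points that best match the estimate. The estimate is refined over a sequence of scales, and no single point has much influence on it.

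Our first result is that EvenGuard has PointGuard's certificate, with $k$ replaced by at most $(1+\varepsilon)k$. Our second and main result is that it attains every error rate $k^{-\beta}$, $1/2\le\beta<1$, that unrestricted subsamples attain. For fixed $\varepsilon$ this gives the following worst-case expected errors.

| Test functions | Uniform sampling | EvenGuard |
|---|---|---|
| Half-spaces in $\mathbb R^3$ | $\Theta(k^{-1/2})$ | $\Theta(k^{-2/3})$, optimal |
| Axis-parallel boxes in $\mathbb R^3$ | $\Theta(k^{-1/2})$ | $O(k^{-1}\log^{7.5}k)$ |
| Lipschitz functions, cloud on a unit square | $\Omega(\sqrt{\log k/k})$ | $O(k^{-1/2})$ |

Our contributions are the following:

- We give a sampler with optimal error rate that keeps PointGuard's certificate under all four attack types.
- We prove that the slack $\varepsilon$ is necessary, and that robustness costs a logarithm at the rate $1/k$.
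- We show that EvenGuard certifies polynomially more points than PointGuard on finely separated classes of shapes.

## 2. Background and Related Work

**Point clouds and sampling error:** A point cloud $T$ is a finite set, and $\mu_T$ is the uniform distribution on it. The perturbation size between $T$ and $T^*$ is $\max(|T|,|T^*|)-|T\cap T^*|$, as in [1].

Fix a class $\mathcal F$ of test functions with values in $[-1,1]$. For a finitely supported signed measure $\nu$, put
$$\|\nu\|=\sup_{\phi\in\mathcal F\cup\{1\}}|\nu(\phi)|,$$
and let $|\nu|_1$ be the sum of its absolute weights. The *error* of a subsample $S\subseteq T$ is $\|\mu_S-\mu_T\|$.

For $A\ge1$, we call $T$ *$(A,\beta)$-compressible* if every $T'\subseteq T$ has, for each $1\le j\le|T'|$, a $j$-point subsample of error at most $Aj^{-\beta}$. This condition says nothing about robustness.

**Existing certified defenses:** PointGuard [1], bagging [3] and randomized ablation [4] sample uniformly. PointCert [2] obtains a deterministic certificate by hashing points into groups. For an ideal hash, each group is again a uniform sample. The frequency-guided subsampling of [5] addresses a different threat, namely $\ell_2$ displacements.

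**Even subsamples:** Optimal subsamples come from low-discrepancy colourings [6, 7, 8, 10]. A random sample can also be made even by thinning it [11] or by modifying a few of its points [12]. These works use the target distribution freely and give no guarantee when an attacker changes it.

**Private query release:** We use the exponential mechanism [13], and our pool plays the role of the public sample in [14]. The private sample bound of [14] is quadratic in the inverse error, which here would give only the uniform rate. The error of private release is tied to hereditary discrepancy up to polylogarithmic factors in [16, 17]. Sharp rates are known in special cases, including mean squared half-space error on a public point set [15] and Wasserstein error on a cube [18]. Those methods output numbers or synthetic points. We output a subsample, allow any test class on an infinite domain, and lose only a constant factor.

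## 3. EvenGuard

We first build the sampler, then derive its certificate and its error, and finally show that the result is tight.

### 3.1. Building EvenGuard

Fix $A\ge1$, $\beta\in[1/2,1)$, $\varepsilon\in(0,1]$ and an integer $k\ge2/\varepsilon$. Set
$$h=\lfloor\varepsilon k/2\rfloor,\qquad m=k+h,\qquad K=k+2h\le(1+\varepsilon)k .$$
The sampler accepts any cloud $T$ with at least $K$ points. It starts from a uniformly random $m$-point subset $P\subseteq T$, called the *pool*.

**Scores:** Let $\Phi$ be the symmetric convex hull of $\mathcal F\cup\{1\}$. Put $\tau_\ell=18Am^{-\beta}2^\ell$, and let $L\ge0$ be the least integer with $\tau_L\ge1$. At scale $\ell$ we use only the test functions that are small on the pool:
$$\Phi_\ell=\{\phi\in\Phi:\ |\phi|\le\tau_\ell\text{ on }P\}.$$
Let $[\phi]_\ell$ denote $\phi$ clipped to $[-2\tau_\ell,2\tau_\ell]$. The score of a signed measure $\nu$ on $P$ is
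$$J_\ell(\nu)=\sup_{\phi\in\Phi_\ell}\big(\mu_T([\phi]_\ell)-\nu(\phi)\big).$$
At the last scale, $J_L(\nu)=\|\mu_T-\nu\|$.

**Candidates:** Put $q_\ell=\lceil m2^{-(\ell-1)/\beta}\rceil$. Given the current estimate $\nu_{\ell-1}$, the finite set $\mathcal C_\ell$ consists of the zero measure and all measures
$$\nu_{\ell-1}+\frac{\delta}{q_\ell}(w_+-w_-).$$
Here $\delta\in\{1/m,2/m,\dots,4\}$, and $w_+,w_-$ are nonnegative integer weights on $P$, each of total at most $q_\ell$.

> **Algorithm 1: Even subsampling**
>
> 1. Draw the pool $P$ and set $\nu_0=0$.
> 2. For $\ell=1,\dots,L$, draw $\nu_\ell\in\mathcal C_\ell$ with probability proportional to $\exp(-b_\ell J_\ell(\nu_\ell))$, where $b_\ell=h/(8\tau_\ell\,\ell(\ell+1))$.
> 3. Return a $k$-point set $S\subseteq P$ minimizing $\|\mu_S-\nu_L\|$, breaking ties uniformly at random.

Given a base classifier $f$, let $p_i=\Pr(f(S)=i)$. EvenGuard predicts $g(T)=\arg\max_i p_i$.

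### 3.2. Deriving the Certified Perturbation Size

Write $\pi_T$ for the output distribution of a sampler on $T$. We call the sampler *$K$-stable* if
$$\pi_T(S)\ \ge\ \frac{\binom{|E|}{K}}{\binom{|T|}{K}}\,\pi_E(S)\qquad\text{for all }S\text{ and all }E\subseteq T\text{ with }|E|\ge K. \tag{1}$$
Uniform sampling of $K$ points has this property, and the certificate needs nothing else.

**Theorem 1 (Certified perturbation size).** *Algorithm 1 is $K$-stable. Moreover, take any $K$-stable sampler, any base classifier, and any cloud $T$ with $n$ points. Suppose that $p_y-\max_{i\ne y}p_i\ge\Delta$ and*
$$\max_{n-r\le t\le n+r}\ \frac{\binom tK-2\binom{\max(n,t)-r}{K}}{\binom nK}+1-\Delta<0. \tag{2}$$
*Then $g(T^*)=y$ for every $T^*$ within perturbation size $r$ of $T$.*

*Proof.* See Appendix A. ∎

Condition (2) is that of [1, Theorem 1] with subsample size $K$. We omit only the rounding of probabilities to multiples of $1/\binom nK$, which is specific to uniform sampling. The proof treats each $t$ separately. Taking $t=n$, $n+r$ or $n-r$ therefore gives PointGuard's certificates for modification, addition or deletion alone.

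Theorem 1 does not assume compressibility. The label probabilities can be bounded from independent runs of the sampler, as in [1].

### 3.3. Deriving the Sampling Error

**Overview of the derivation:** A test function that is small on the pool is rarely large on $T$, so clipping changes little. After clipping, one point moves $J_\ell$ by only $O(\tau_\ell/n)$, so the sampler can optimize the score precisely.

By convex duality, a good estimate at scale $\ell-1$ becomes an almost equally good one at scale $\ell$ after a correction with about $(A/\tau_\ell)^{1/\beta}$ atoms. The loss in selecting this correction is roughly $\tau_\ell/h$ times the number of atoms. These losses decay geometrically exactly when $\beta<1$.

**Theorem 2 (Sampling error).** *There is an absolute constant $C$ such that, for every $(A,\beta)$-compressible cloud $T$ with at least $K$ points, Algorithm 1 satisfies*
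$$\mathbb E\,\|\mu_S-\mu_T\|\ \le\ \frac{C}{\varepsilon^2(1-\beta)^4}\,A\,k^{-\beta}.$$

*Proof.* See Appendix B. ∎

In the next three corollaries, $\varepsilon$ is fixed. They are proved at the end of Appendix B.

**Corollary 1 (Half-spaces).** *For half-spaces in $\mathbb R^3$, the expected error is $O(k^{-2/3})$ on every cloud. No sampler, robust or not, has a better worst-case rate.*

**Corollary 2 (Boxes).** *For axis-parallel boxes in $\mathbb R^3$, the expected error is $O(k^{-1}\log^{7.5}k)$ on every cloud.*

**Corollary 3 (Earth mover's distance).** *For a cloud on a unit square, the expected earth mover's distance between $\mu_S$ and $\mu_T$ is $O(k^{-1/2})$.*

Uniform sampling from a fine grid on the square gives order $\sqrt{\log k/k}$ instead [9].

### 3.4. Tightness

The slack $\varepsilon$ cannot be removed. If a sampler of $k$ points is $k$-stable, then (1) with $|E|=k$ gives $\pi_T(E)\ge1/\binom nk$ for every $k$-point set $E$. The sampler is therefore uniform.

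The condition $\beta<1$ cannot be removed either.

**Theorem 3 (Failure at the endpoint).** *Let $\mathcal F$ consist of the indicators of the sets $\{x:x_1\le u\}$. Every cloud is $(1,1)$-compressible. However, for every $K$-stable sampler and every multiple $n$ of $4K$, some $n$-point cloud has expected error at least $c\log K/K$, where $c>0$ is absolute.*

*Proof.* See Appendix C. ∎

## 4. Comparing EvenGuard with PointGuard

Our comparison is analytical. A labelled family of $n$-point clouds is *$\theta$-separated* if $\|\mu_T-\mu_{T'}\|\ge\theta$ whenever $T$ and $T'$ have different labels.

**Theorem 4 (Separated classes).** *Let $0<\theta\le1/2$ and let $n$ be sufficiently large in terms of $\theta$. There is an absolute constant $c>0$ such that the following hold.*

*(a) For every $\theta$-separated family, EvenGuard with a suitable base classifier labels every member correctly. It certifies every $r<c\,\theta^{3/2}n$ when $\mathcal F$ consists of half-spaces, and every $r<c\,\theta n/\log^{7.5}(2/\theta)$ when $\mathcal F$ consists of boxes.*

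*(b) Suppose that $n/2$ and $\theta n$ are integers. There is a two-label family, $\theta$-separated for both test classes, on which PointGuard misclassifies some member or certifies fewer than $4\theta^2n$ points for it. This holds for every subsample size and every base classifier.*

*Proof.* See Appendix D. ∎

The family in (b) contains differently labelled clouds that are $\theta n$ modifications apart. The bound for boxes is thus within a polylogarithmic factor of what any defense can achieve.

## 5. Conclusion

PointGuard's certificate does not require uniform sampling. With an arbitrarily small increase in the effective subsample size, it is compatible with every attainable error rate $k^{-\beta}$, $1/2\le\beta<1$, including the optimal rate $k^{-2/3}$ for half-spaces. Our bounds are asymptotic and promise no gain at $k=16$. Algorithm 1 also searches exponentially many candidates. Attaining the same guarantees in polynomial time remains open.

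## A. Proof of Theorem 1

**Stability:** Let $E\subseteq T$, with $s=|E|\ge K$ and $n=|T|$. Fix a pool $P\subseteq E$. The sets $\Phi_\ell$ depend only on $P$, and $\mathcal C_\ell$ depends only on $P$ and $\nu_{\ell-1}$.

Replacing $T$ by $E$ changes each score by at most $4\tau_\ell(1-s/n)$. Each selection probability in round $\ell$ under $T$ is therefore at least $\exp(-8b_\ell\tau_\ell(1-s/n))$ times its value under $E$. Since $\sum_\ell1/(\ell(\ell+1))\le1$, the product of these factors is at least $e^{-h(1-s/n)}\ge(s/n)^h$.

Step 3 uses only $P$ and $\nu_L$. Summing over the pools contained in $E$ gives
$$\pi_T(S)\ge\frac{\binom sm}{\binom nm}\Big(\frac sn\Big)^h\pi_E(S)\ge\frac{\binom sK}{\binom nK}\pi_E(S),$$
where the last step uses $(s-i)/(n-i)\le s/n$.

**The certificate:** Put $E=T\cap T^*$, $s=|E|$ and $t=|T^*|$. Since $s\ge\max(n,t)-r$, condition (2) gives
$$\binom tK+(1-\Delta)\binom nK<2\binom sK.$$
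In particular $s\ge K$. Put $a=\binom sK/\binom nK$ and $a^*=\binom sK/\binom tK$, so that $1/a^*+(1-\Delta)/a<2$.

Fix $i\ne y$, and let $\Delta_E$ be the mean of $\mathbb I(f=y)-\mathbb I(f=i)$ under $\pi_E$. From $\pi_T\ge a\pi_E$ we get $\Delta\le a\Delta_E+1-a$. From $\pi_{T^*}\ge a^*\pi_E$, the mean under $\pi_{T^*}$ is at least
$$a^*\Delta_E-(1-a^*)\ \ge\ a^*\Big(2-\frac{1-\Delta}a-\frac1{a^*}\Big)>0 .\qquad∎$$

## B. Proof of Theorem 2

Write $\mu=\mu_T$, $\zeta=1-\beta$ and $D=3A$, so that $\tau_0=6Dm^{-\beta}$. The letter $C$ denotes absolute constants. We identify weights on points with measures.

Every $Z\subseteq T$ has a colouring $\chi:Z\to\{\pm1\}$ with
$$\|\chi\|\le D|Z|^{1-\beta}. \tag{3}$$
Indeed, if $|Z|=2j$, colour a best $j$-point subsample $S$ by $+1$ and the rest by $-1$. Then $\chi=2j(\mu_S-\mu_Z)$ has norm at most $2Aj^{1-\beta}$. One extra point adds at most $1$.

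We need three lemmas. The first uses the classical rounding argument of [10].

**Lemma 1.** *Let $w\ge0$ be weights on $T$ of total at most $q$. There are integer weights $0\le w'\le\lceil w\rceil$ of total at most $q$ with $\|w-w'\|\le3Dq^{1-\beta}$.*

*Proof.* Round the weights down to multiples of $2^{-I}$. This costs arbitrarily little when $I$ is large. Now take $i=I,\dots,1$ in turn. At most $q2^i$ points have weights that are odd multiples of $2^{-i}$. Colour these points using (3), with the global sign chosen so that $\sum\chi\le0$, and add $2^{-i}\chi$.

All weights become multiples of $2^{-i+1}$. The total does not grow, and no weight crosses an integer. Step $i$ costs at most $Dq^{1-\beta}2^{-i\beta}$, and $\sum_{i\ge1}2^{-i/2}<3$. ∎

A *partial labelling* of a set assigns $0$ or $1$ to some of its points. A class of partial labellings *shatters* a subset if it realizes every $0/1$ pattern on that subset. The next lemma and its proof are from [19].

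**Lemma 2.** *Suppose that a nonempty class of partial labellings of a finite set $Y$ shatters at most $2^M$ subsets. Then there are at most $\sum_{i\le M}\binom{|Y|}i$ total labellings such that every member of the class extends to one of them.*

*Proof.* Let $s(G)$ count the subsets shattered by a class $G$. For a point $y$, let $G_0$ and $G_1$ be the subclasses that label $y$ by $0$ and by $1$. A set shattered by either subclass omits $y$. If both shatter $Z$, then $G$ also shatters $Z\cup\{y\}$. Hence $s(G)\ge s(G_0)+s(G_1)$.

To extend a given member, scan $Y$ in a fixed order, starting with $G$ equal to the whole class. At each point output the label $b$ with the larger $s(G_b)$, with ties going to $0$, unless the member has the opposite label. In that case output $1-b$ and replace $G$ by $G_{1-b}$.

Each such correction at least halves $s(G)$, while $s(G)\ge1$ throughout. So there are at most $M$ corrections, and their positions determine the output. ∎

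For $0<\kappa\le1$ and $u>0$, define
$$W_\kappa(u)=\sup_{\phi\in\Phi}\Big(\mu\{\phi\ge(1+\kappa)u\}-(1+\kappa)\mu_P\{\phi>u\}\Big)\in[0,1].$$

**Lemma 3.** *Put $u_\kappa=2Dm^{-\beta}/\kappa$. For every $x\ge0$,*
$$\mathbb E\,W_\kappa(u_\kappa e^x)\le C\kappa^{-1}(1+x)^2e^{-x/\beta}.$$

*Proof.* Put $u=u_\kappa e^x$. Generate $P$ by drawing $X_1,\dots,X_m$ independently from $\mu$ and completing their set uniformly to $m$ points. Given $P$, the empirical measure of the $X_i$ has mean $\mu_P$ by symmetry. Let $X_1',\dots,X_m'$ be further independent draws. Jensen's inequality gives
$$m\,\mathbb EW_\kappa(u)\le\mathbb E\sup_{\phi\in\Phi}\sum_{i=1}^m\Big(\mathbb I\big(\phi(X_i')\ge(1+\kappa)u\big)-(1+\kappa)\,\mathbb I\big(\phi(X_i)>u\big)\Big). \tag{4}$$

Condition on the unordered pairs $\{X_i,X_i'\}$, and let $Y$ be the set of their points. Each $\phi$ gives a partial labelling of $Y$, with label $1$ where $\phi\ge(1+\kappa)u$ and label $0$ where $\phi\le u$.

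Suppose that a set of $j$ points is shattered. Colour it using (3), and choose $\phi,\phi'$ that realize the colouring and its opposite. Then
$$j\kappa u\le\chi(\phi-\phi')\le2Dj^{1-\beta},\qquad\text{so}\qquad j\le v:=me^{-x/\beta}.$$
For every $M\ge0$, the binomial theorem gives $\sum_{i\le M}\binom{2m}i\le(2m/v)^Me^v$. Applied with $M=v$, this shows that Lemma 2 holds with $M=v\log_2(2em/v)$. Applied again, it shows that the resulting family $\mathcal H$ of total labellings has $\ln|\mathcal H|\le Cv(1+x)^2$.

The supremum in (4) is at most
$$\max_{H\in\mathcal H}\sum_i\big(H(X_i')-(1+\kappa)H(X_i)\big).$$
The pairs are ordered independently and uniformly. For fixed $H$, each summand is $0$, or $-\kappa$, or uniform on $\{1,-1-\kappa\}$. Its moment generating function at $\kappa/3$ is at most $1$, since in the last case it is at most $e^{-\kappa^2/6}\cosh(\kappa/2)\le1$. The expected maximum is therefore at most $(3/\kappa)\ln|\mathcal H|$. ∎

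Since $1/\beta-1\ge\zeta$, Lemma 3 implies that, for $y\ge0$,
$$\mathbb E\int_{u_\kappa e^y}^\infty W_\kappa(u)\,du\le\frac{Cu_\kappa}\kappa\int_y^\infty(1+x)^2e^{-\zeta x}dx. \tag{5}$$

**The pool contains a good subsample:** Take $\kappa=h/(3k)$. Then $\kappa\ge\varepsilon/12$ and $(1+\kappa)^2\le m/k$. Put $G=2\int_0^\infty W_\kappa(u)\,du$. For every $\phi\in\Phi$,
$$\mu(\phi)\le(1+\kappa)\int_0^\infty\mu\{\phi\ge(1+\kappa)u\}\,du\le\frac1k\sum_{x\in P}\max(\phi(x),0)+G .$$
The first term on the right is the maximum of $\lambda(\phi)$ over $\lambda\in[0,1/k]^P$. By the minimax theorem, one such $\lambda$ has $\|\mu-\lambda\|\le G$.

Apply Lemma 1 to $k\lambda$ with $q=m$. This gives $S'\subseteq P$ with
$$\|\mathbf 1_{S'}/k-\mu\|\le G':=G+3Dm^{1-\beta}/k .$$
The constant test function shows that $\big||S'|-k\big|\le kG'$. Adding or removing pool points yields a $k$-point set $S_0\subseteq P$ of error at most $2G'$. By (5) and $W_\kappa\le1$,
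$$\mathbb E\|\mu_{S_0}-\mu\|\le C\tau_0/(\varepsilon^2\zeta^3). \tag{6}$$

**Clipping costs little:** Let $N_\ell(\nu)=\sup_{\phi\in\Phi_\ell}(\mu-\nu)(\phi)$ be the unclipped score. If $\phi\in\Phi_\ell$ and $u\ge\tau_\ell$, then $\mu_P\{\phi>u\}=0$, so $\mu\{\phi\ge2u\}\le W_1(u)$. The same holds for $-\phi$. Integrating both tails gives, for every $\nu$,
$$|J_\ell(\nu)-N_\ell(\nu)|\le B_\ell:=4\int_{\tau_\ell}^\infty W_1(u)\,du .$$
Since $\tau_\ell\ge u_12^\ell$, inequality (5) yields
$$\sum_{\ell\ge0}\mathbb EB_\ell\le C\tau_0\int_0^\infty(1+x)^3e^{-\zeta x}dx\le C\tau_0/\zeta^4. \tag{7}$$

**Every round has a good candidate:** The set $\Phi_{\ell-1}$ is cut out of the convex set $\Phi$ by finitely many linear constraints, and $\phi=0$ satisfies them strictly. Lagrange duality therefore gives a signed measure $\rho$ on $P$ with
$$N_{\ell-1}(\nu_{\ell-1})=\tau_{\ell-1}|\rho|_1+\|\mu-\nu_{\ell-1}-\rho\| .$$

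If $|\rho|_1\ge4$, the zero candidate satisfies $J_\ell(0)\le2\tau_\ell=4\tau_{\ell-1}\le N_{\ell-1}(\nu_{\ell-1})$.

Otherwise, choose an allowed $\delta$ with $|\rho|_1\le\delta\le|\rho|_1+1/m$. Apply Lemma 1 to the positive and negative parts of $q_\ell\rho/\delta$. This gives $\nu\in\mathcal C_\ell$ with
$$\|\nu-\nu_{\ell-1}-\rho\|\le6D\delta q_\ell^{-\beta}\le\tau_{\ell-1}\delta .$$
Hence $N_\ell(\nu)\le\|\mu-\nu\|\le N_{\ell-1}(\nu_{\ell-1})+\tau_{\ell-1}/m$.

In both cases,
$$\min_{\mathcal C_\ell}J_\ell\le J_{\ell-1}(\nu_{\ell-1})+B_{\ell-1}+B_\ell+\tau_{\ell-1}/m. \tag{8}$$

**Summing the losses:** Condition on $P$ and the earlier rounds. Then $b_\ell\,\mathbb EJ_\ell(\nu_\ell)$ equals the entropy of $\nu_\ell$ minus $\ln\sum_{\nu\in\mathcal C_\ell} e^{-b_\ell J_\ell(\nu)}$. Thus
$$\mathbb EJ_\ell(\nu_\ell)\le\min_{\mathcal C_\ell}J_\ell+\ln|\mathcal C_\ell|/b_\ell. \tag{9}$$
For $1\le\ell\le L$ we have $\tau_\ell<2$, $\ell\le C\ln(2m)$ and $|\mathcal C_\ell|\le5m\binom{m+q_\ell}{q_\ell}^2$. Therefore
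$$\ln|\mathcal C_\ell|\le2q_\ell\ln(2em/q_\ell)+\ln(5m)\le C\big(\ell m2^{-\ell/\beta}+\ln(2m)\big).$$
Using $m/h\le5/\varepsilon$ and $\ln^3(2m)\le Cm^\zeta/\zeta^3$, we obtain
$$\sum_{\ell=1}^L\frac{\ln|\mathcal C_\ell|}{b_\ell}\le\frac{Cm\tau_0}h\sum_{\ell\ge1}\ell^32^{-\zeta\ell}+\frac{C\ln^3(2m)}h\le\frac{C\tau_0}{\varepsilon\zeta^4}. \tag{10}$$

Start from $J_0(0)\le2\tau_0$ and telescope (8) and (9). With (7), (10) and $\sum_{\ell=1}^L\tau_{\ell-1}/m\le2/m$, this gives
$$\mathbb E\|\mu-\nu_L\|=\mathbb EJ_L(\nu_L)\le C\tau_0/(\varepsilon\zeta^4).$$
Finally, Step 3 ensures that $\|\mu_S-\mu\|\le\|\mu_{S_0}-\mu\|+2\|\mu-\nu_L\|$. Together with (6), this proves Theorem 2. ∎

**Proofs of the corollaries:** The colouring bound (3), for any $D\ge1$, implies $(6D,\beta)$-compressibility. To see this, apply Lemma 1 to the constant weights $j/|T'|$ on $T'$, and correct the size as for $S_0$. It remains to supply the colourings.

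- Any $j$ points in $\mathbb R^3$ have a colouring with half-space discrepancy $O(j^{1/3})$ [6], so we take $\beta=2/3$. Conversely, some $2k$-point sets have discrepancy $\Omega(k^{1/3})$ under every colouring [7]. All their $k$-point subsamples have error $\Omega(k^{-2/3})$.
- Any $j$ points in $\mathbb R^3$ have a colouring with box discrepancy $O(\log^{3.5}(2j))$ (see [8]). This is $O(\zeta^{-3.5}j^\zeta)$, and for $k\ge8$ we take $\zeta=1/\ln k$.
- Let $\mathcal F$ consist of the $1$-Lipschitz functions with values in $[-1,1]$. On a unit square, the error is then the earth mover's distance. Any $j$ points of the square lie on a path of length $O(\sqrt j)$. Colouring them alternately along the path gives $\beta=1/2$. ∎

## C. Proof of Theorem 3

For compressibility, sort $n$ points by their first coordinate and keep those of ranks $\lceil in/j\rceil$, $1\le i\le j$. The error is at most $1/j$.

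For the lower bound, we adapt the reduction to data-independent noise used in [20]. Write $n=4Kr$, and suppose that the expected error is at most $\alpha$ on every $n$-point cloud.

For $1\le i\le K+1$, fix a list of $n$ points in the slab $i-1<x_1<i$. For $z\in\{0,\dots,4\}^K$, let $T_z$ contain the first $rz_i$ points of list $i$ for each $i\le K$. Complete it to $n$ points with an initial segment of list $K+1$. With $S$ sampled from $T_z$, put
$$V_z=4K\big((\mu_S-\mu_{T_z})\{x_1\le u\}\big)_{u=1}^K .$$

Let $c_i=(\mathbb I(u\ge i))_{u=1}^K$, and let $e_i$ be the $i$th unit vector. The clouds $T_z$ and $T_{z+e_i}$ share $n-r$ points. By (1), their output distributions are within total variation distance $Kr/n=1/4$. Hence so are the laws of $V_{z+e_i}$ and $V_z-c_i$.

Choose $z$ uniformly from $\{0,1,2,3\}^K$ and put $V=V_z$. The laws of $z$ and $z+e_i$ are at distance $1/4$, so those of $V$ and $V-c_i$ are within $1/2$. Let $V'$ be $V$ conditioned on $\|V\|_\infty\le32K\alpha$. This event has probability at least $7/8$ by Markov's inequality. So the laws of $V'$ and $V'-c_i$ are within $3/4$.

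Put $\Sigma=\mathbb E V'V'^\top$, and take any vector $y$ with $d=\langle y,c_i\rangle\ne0$. The event $|\langle y,\cdot\rangle|<|d|/2$ has probability at least $1-4y^\top\Sigma y/d^2$ under $V'$, and at most $4y^\top\Sigma y/d^2$ under $V'-c_i$. Hence $d^2\le32\,y^\top\Sigma y$.

It follows that $c_i=(32\Sigma)^{1/2}v_i$ for some $v_i$ with $\|v_i\|_2\le1$. The rows of $(32\Sigma)^{1/2}$ have length $O(K\alpha)$, and the $c_i$ are the columns of the $K\times K$ lower triangular all-ones matrix. In any factorization of that matrix, the largest row length of the left factor times the largest column length of the right factor is $\Omega(\log K)$ [8]. Thus $\alpha=\Omega(\log K/K)$. ∎

## D. Proof of Theorem 4

**(a)** Take $\varepsilon=1$, and choose $k$ so that the expected error is at most $\theta/8$. By Corollaries 1 and 2, we may take $K=O(\theta^{-3/2})$ for half-spaces and $K=O(\theta^{-1}\log^{7.5}(2/\theta))$ for boxes.

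Let $f(S)$ be the label of any member $T$ with $\|\mu_S-\mu_T\|<\theta/2$, and arbitrary if there is none. Separation makes this well defined. By Markov's inequality, the correct label has probability at least $3/4$, so we may take $\Delta=1/2$.

With $u=\max(n,t)$, we have $\binom{u-r}K\ge(1-Kr/n)\binom uK$. Hence (2) holds whenever $r<n/(4K)$.

**(b)** Assume $n\ge\theta^{-4}$. Take two $n$-point sets $U$ and $U'$ in disjoint boxes. Among the $n$-point subsets of $U\cup U'$, give label $0$ to those with $n/2$ points in $U$, and label $1$ to those with $(1/2\pm\theta)n$ points in $U$.

PointGuard's condition at $t=n+r$ is $\binom{n+r}k/\binom nk<1+\Delta$, which forces $r<\Delta n/k$. This settles the case $k\ge1/(4\theta^2)$.

For smaller $k$, draw a uniformly random member with a given label and subsample it. Given $|S\cap U|$, the law of $S$ does not depend on the label. For each label, sampling with replacement changes the law of this count by at most $k^2/(2n)$ in total variation.

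With replacement, we compare $k$ fair coins with an equal mixture of $k$ coins of bias $1/2+\theta$ and $k$ coins of bias $1/2-\theta$. The $\chi^2$-divergence of the mixture from the fair coins is
$$\tfrac12\big((1+4\theta^2)^k+(1-4\theta^2)^k\big)-1\le\cosh(4\theta^2k)-1\le(4\theta^2k)^2 .$$
The two laws of $S$ are therefore within total variation distance $2\theta^2k+k^2/n$.

If every member has margin at least $\Delta$ for its correct label, then the means of $\mathbb I(f=0)-\mathbb I(f=1)$ under these two laws differ by at least $2\Delta$. So some member has margin at most $2\theta^2k+k^2/n$. That member is misclassified, or its certified size satisfies $r<2\theta^2n+k<4\theta^2n$. ∎
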